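# A note on the $\mathbb{L}_p$ risk of a wavelet estimator of a conditional continuous-discrete density: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the rates of convergence obtained by Chesneau and Doosti for their adaptive wavelet estimator of a conditional density, under the $\mathbb{L}_p$ risk with $1\le p<\infty$. As in their theorem, the joint density is bounded and lies in a Besov ball $\mathbf{B}^s_{r,q}(M)$ with $s>d/r$, the conditioning probabilities are bounded from below, and the threshold constant is large enough. One pointwise inequality reduces the three regimes of convergence to a single weighted geometric sum, and the only probabilistic tool is the Bernstein inequality. In the boundary regime, the argument also lowers the exponent of the extra logarithm from $(p-2r/q)_+$ to $(1-r/q)_+$.

**AMS 2000 subject classifications:** 62G07, 62G20.

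**Keywords and phrases:** Conditional density, Hard thresholding, Besov balls, $\mathbb{L}_p$ risk.

## 1. Introduction

Wavelet thresholding is a standard way to estimate a density of unknown smoothness; see Donoho *et al.* (1996) and Härdle *et al.* (1998). It has been applied to continuous-discrete data by Chesneau *et al.* (2014), and to conditional densities by Chesneau and Doosti (2016) and Shirazi and Faugeras (2023). This note concerns the model of Chesneau and Doosti (2016). One observes *iid* vectors $(\mathbf{X}_1,\mathbf{Y}_1),\ldots,(\mathbf{X}_n,\mathbf{Y}_n)$ in $[0,1]^d\times\{0,\ldots,\nu\}^{d_*}$, with density $f$ with respect to the product of the Lebesgue and counting measures. The target is

$$g(\mathbf{x},\mathbf{m})=\frac{f(\mathbf{x},\mathbf{m})}{\rho_{\mathbf{m}}},\qquad \rho_{\mathbf{m}}=P(\mathbf{Y}_1=\mathbf{m}).\tag{1.1}$$

Their Theorem 3.1 bounds the $\mathbb{L}_p$ risk of a hard thresholding estimator of $g$ over Besov balls. Its proof uses the Rosenthal and Bernstein inequalities to check the hypotheses of a general thresholding theorem. That theorem carries most of the difficulty, and for its proof the reader is sent to the arguments of Kerkyacharian and Picard (2000) and Delyon and Juditsky (1996). This route involves the unconditionality of the basis in $\mathbb{L}_p$, the Temlyakov property and the embedding of Besov balls in weak Besov spaces. The older route of Donoho *et al.* (1996) splits the error according to the sizes of the true and empirical coefficients, and bounds the pieces separately through embeddings of Besov spaces in $\mathbb{L}_p$.

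We prove the whole theorem without these tools. The error is dominated by a negligible random term plus one deterministic function $F$. At each point, we cut the series defining $F$ at the first level where its remainder falls below the size of the noise. Integration then gives a weighted geometric sum, and the three rates correspond to a ratio smaller than, larger than or equal to one. There is no need to compare $p$ with $2$ or with $r$, and the levels omitted by the estimator need no separate risk bound.

Several ideas come from earlier work. The reduction of thresholding to a deterministic problem goes back to Donoho *et al.* (1995), and our bound for a single coefficient is of the type used by Delyon and Juditsky (1996). The treatment of the denominator follows Chesneau and Doosti (2016) and Vasiliev (2014). Cutting a decomposition at a scale that depends on the point, or on the height of the function, is a classical way to prove Sobolev inequalities (Hedberg (1972), Chemin and Xu (1997)). The closest statistical arguments are those of Lepski *et al.* (1997), Kerkyacharian *et al.* (2001) and Goldenshluger and Lepski (2014), who integrate pointwise bounds for kernel estimators with locally selected bandwidths. Our contribution is to apply this device to the absolute wavelet series of the thresholding error. There it takes a few lines, requires no selection rule or maximal function, and keeps track of the index $q$.

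Section 2 collects the notation and the elementary facts on wavelets that we need. Section 3 recalls the estimator and states the theorem, which is proved in Section 4. The Bernstein inequality is recalled in the Appendix.

## 2. Wavelet bases and Besov balls

We work with the tensor product Daubechies basis of $\mathbb{L}_2([0,1]^d)$, adapted at the boundary (see Cohen *et al.* (1993)). This orthonormal basis consists of bounded scaling functions $\Phi_{\tau,\mathbf{k}}$, $\mathbf{k}\in\mathbf{D}_\tau$, at a fixed level $\tau\ge0$, and of wavelets $\Psi_I$, $I\in\Lambda_j$, $j\ge\tau$, where

$$\mathbf{D}_j=\{0,\ldots,2^j-1\}^d,\qquad \Lambda_j=\{(j,\mathbf{k},u):\ \mathbf{k}\in\mathbf{D}_j,\ 1\le u\le 2^d-1\}.$$

The wavelets of level $j$ are bounded by a multiple of $2^{jd/2}$, and their supports have volume $O(2^{-jd})$ and bounded overlap. So there is a constant $L$ such that

$$\sum_{I\in\Lambda_j}|\Psi_I|\le L2^{jd/2},\qquad \max_{I\in\Lambda_j}\|\Psi_I\|_1\le L2^{-jd/2}.\tag{2.1}$$

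Here $\|\cdot\|_r$ is the norm of $\mathbb{L}_r([0,1]^d)$. For real numbers $(v_I)_{I\in\Lambda_j}$ and $1\le r\le\infty$, it follows that

$$\Big\|\sum_{I\in\Lambda_j}|v_I\Psi_I|\Big\|_r\le L2^{jd(1/2-1/r)}\|v\|_{\ell_r}.\tag{2.2}$$

This is immediate for $r=\infty$. For $r<\infty$, integrate the Hölder inequality $(\sum|v_I\Psi_I|)^r\le(L2^{jd/2})^{r-1}\sum|v_I|^r|\Psi_I|$.

Let $h\in\mathbb{L}_2([0,1]^d)$ have coefficients $\alpha_{\mathbf{k}}=\int h\Phi_{\tau,\mathbf{k}}$ and $\beta_I=\int h\Psi_I$. For $s,M>0$ and $1\le r,q\le\infty$, we write $h\in\mathbf{B}^s_{r,q}(M)$ when

$$\|\alpha\|_{\ell_r}+\|\varepsilon\|_{\ell_q}\le M,\qquad\text{where}\quad \varepsilon_j=2^{j(s+d/2-d/r)}\|(\beta_I)_{I\in\Lambda_j}\|_{\ell_r},\quad j\ge\tau.$$

(The radius of this ball of coefficients is called $M^*$ in Chesneau and Doosti (2016).) Putting $\sigma=s-d/r$, we have in particular

$$|\beta_I|\le M2^{-j(\sigma+d/2)},\qquad I\in\Lambda_j.\tag{2.3}$$

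If $\sigma>0$, then (2.1) and (2.3) show that the wavelet series of $h$ converges absolutely and uniformly. Its sum equals $h$ almost everywhere.

## 3. Estimation of the conditional density

The assumptions are those of Chesneau and Doosti (2016).

**(B1)** For a known constant $C_*$, we have $f(\mathbf{x},\mathbf{m})\le C_*$ for all $\mathbf{x}$ and $\mathbf{m}$.

**(B2)** For a known constant $c\in(0,1)$, we have $\rho_{\mathbf{m}}\ge c$ for all $\mathbf{m}$.

From now on $\mathbf{m}$ is fixed and dropped from the notation. Thus $f=f(\cdot,\mathbf{m})$, $g=g(\cdot,\mathbf{m})$ and $\rho=\rho_{\mathbf{m}}$, and $\alpha_{\mathbf{k}}$, $\beta_I$, $\varepsilon_j$ refer to $f$. For $n\ge3$ we set

$$\lambda=\sqrt{\ln(n)/n},\qquad\text{so that}\quad n^{-1/2}\le\lambda<1.$$

The quantities $\rho$, $\alpha_{\mathbf{k}}$ and $\beta_I$ are the expectations of

$$\widehat\rho=\frac1n\sum_{i=1}^n\mathbf{1}_{\{\mathbf{Y}_i=\mathbf{m}\}},\quad \widehat\alpha_{\mathbf{k}}=\frac1n\sum_{i=1}^n\Phi_{\tau,\mathbf{k}}(\mathbf{X}_i)\mathbf{1}_{\{\mathbf{Y}_i=\mathbf{m}\}},\quad \widehat\beta_I=\frac1n\sum_{i=1}^n\Psi_I(\mathbf{X}_i)\mathbf{1}_{\{\mathbf{Y}_i=\mathbf{m}\}}.$$

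The estimator under study is

$$\widehat g=\frac{\widehat f}{\widehat\rho}\,\mathbf{1}_{\{\widehat\rho\ge c/2\}},\qquad \widehat f=\sum_{\mathbf{k}\in\mathbf{D}_\tau}\widehat\alpha_{\mathbf{k}}\Phi_{\tau,\mathbf{k}}+\sum_{j=\tau}^{j_1}\sum_{I\in\Lambda_j}\widehat\beta_I\mathbf{1}_{\{|\widehat\beta_I|\ge\kappa\lambda\}}\Psi_I,\tag{3.1}$$

where $j_1$ is any integer with $\lambda^{-2}\le2^{j_1d}\le2^d\lambda^{-2}$. The original definition has $2$ in place of $2^d$. Our range includes that choice and ensures that $j_1$ exists for every $n$.

To specify $\kappa$, let $K>0$ be any constant, independent of $n$, such that the variables $V=\Psi_I(\mathbf{X}_1)\mathbf{1}_{\{\mathbf{Y}_1=\mathbf{m}\}}-\beta_I$ of levels $j\le j_1$ satisfy

$$E(V^2)\le K,\qquad |V|\le K/\lambda.\tag{3.2}$$

One may take $K=\max(C_*,2^{1+d/2}L)$, because $E(V^2)\le\int\Psi_I^2f\le C_*$ and $|V|\le2L2^{j_1d/2}$. Define

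$$\theta(z)=\frac{z^2}{8K(1+z/6)},\qquad z>0.$$

This function increases continuously from $0$ to $\infty$.

**Theorem 3.1.** *Let $1\le p<\infty$, and let $\widehat g$ be given by (3.1) with $\theta(\kappa)\ge p/2$. Assume* **(B1)**, **(B2)** *and $f\in\mathbf{B}^s_{r,q}(M)$, where $M>0$, $1\le r,q\le\infty$ and $s>d/r$. Then, for all $n\ge3$,*

$$E\left(\int_{[0,1]^d}|\widehat g(\mathbf{x})-g(\mathbf{x})|^pd\mathbf{x}\right)\le C\Theta_n,$$

*where*

$$\Theta_n=\begin{cases}\left(\dfrac{\ln(n)}n\right)^{\frac{sp}{2s+d}}&\text{if }2rs>d(p-r),\\[2ex] \left(\dfrac{\ln(n)}n\right)^{\frac{(s-d(1/r-1/p))p}{2s-2d/r+d}}&\text{if }2rs<d(p-r),\\[2ex] \left(\dfrac{\ln(n)}n\right)^{\frac{(s-d(1/r-1/p))p}{2s-2d/r+d}}(\ln(n))^{(1-r/q)_+}&\text{if }2rs=d(p-r).\end{cases}$$

*The value $r=\infty$ belongs to the first case. The constant $C$ depends only on the basis and on $d,p,s,r,q,M,C_*,c,K,\kappa$.*

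This statement contains Theorem 3.1 of Chesneau and Doosti (2016). The first two rates are theirs. In the third case $p=r+2rs/d>2$, so $p-2r/q>2(1-r/q)$. Hence our exponent $(1-r/q)_+$ is at most their exponent $(p-2r/q)_+$, and it is strictly smaller whenever theirs is positive. Their choice $\theta(\kappa)=p$ is also covered. In fact, we use the condition on $\kappa$ only through the bound $P(|\widehat\beta_I-\beta_I|>\kappa\lambda/2)\le C\lambda^p$, which is weaker than their inequality (5.3).

For $q=\infty$, the boundary factor $\ln(n)$ agrees with the one found by Goldenshluger and Lepski (2014, Theorem 2) for a kernel density estimator. Lower bounds are not considered here.

## 4. Proof of Theorem 3.1

The letter $C$ stands for a constant, not always the same, with the dependence allowed in the theorem. We write $u\asymp v$ when $u\le Cv$ and $v\le Cu$.

**A pointwise bound for the error.** If $\widehat\rho\ge c/2$, then $\widehat g-g=(\widehat f-f+g(\rho-\widehat\rho))/\widehat\rho$. Otherwise $|\widehat g-g|=g$ and, by **(B2)**, $|\widehat\rho-\rho|>c/2$. Since $g\le C_*/c$, both cases give

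$$|\widehat g-g|\le C\big(|\widehat f-f|+|\widehat\rho-\rho|\big).\tag{4.1}$$

Put $\xi_I=\widehat\beta_I-\beta_I$, and let $e_I$ be the coefficient of $\widehat f-f$ on $\Psi_I$, $I\in\Lambda_j$. For $j\le j_1$, thresholding moves $\widehat\beta_I$ by at most $\kappa\lambda$, so $|e_I|\le|\xi_I|+\kappa\lambda$.

- If $j\le j_1$ and $|\xi_I|>\kappa\lambda/2$, then $|e_I|\le3|\xi_I|$.
- If $j\le j_1$ and $|\xi_I|\le\kappa\lambda/2$, then $|e_I|\le\min(|\beta_I|,3\kappa\lambda/2)$. Indeed, a discarded coefficient has $|e_I|=|\beta_I|$, and a retained one has $|e_I|=|\xi_I|\le\kappa\lambda/2\le|\beta_I|$.
- If $j>j_1$, then $|e_I|=|\beta_I|\le M2^{-jd/2}\le M\lambda$ by (2.3).

Together with (4.1), this gives $|\widehat g-g|\le C(F+W)$ almost everywhere, where

$$F=\sum_{j\ge\tau}F_j,\qquad F_j=\sum_{I\in\Lambda_j}\min(|\beta_I|,\lambda)|\Psi_I|,$$

$$W=|\widehat\rho-\rho|+\sum_{\mathbf{k}\in\mathbf{D}_\tau}|\widehat\alpha_{\mathbf{k}}-\alpha_{\mathbf{k}}|+\sum_{j=\tau}^{j_1}\sum_{I\in\Lambda_j}|\xi_I|\mathbf{1}_{\{|\xi_I|>\kappa\lambda/2\}}|\Psi_I|.$$

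Consequently,

$$E\big(\|\widehat g-g\|_p^p\big)\le C(S+T),\qquad S=\|F\|_p^p,\quad T=E\big(\|W\|_p^p\big).\tag{4.2}$$

**The deterministic term $S$.** Set $F_j=0$ and $\varepsilon_j=0$ for $0\le j<\tau$. By (2.1), (2.2) and (2.3),

$$F_j\le L\lambda2^{jd/2},\qquad F_j\le LM2^{-j\sigma},\qquad\|F_j\|_r\le L2^{-js}\varepsilon_j.$$

For $j\ge0$, define

$$t_j=\lambda2^{jd/2},\qquad R_j=\sum_{i\ge j}F_i,\qquad\eta_j=\sum_{l\ge0}2^{-ls}\varepsilon_{j+l}.$$

The triangle inequality gives $\|\eta\|_{\ell_q}\le M/(1-2^{-s})$. Summing the first of the three bounds over the levels below $j$, and the other two over the remaining levels, we get

$$F\le Ct_j+R_j,\qquad R_j\le C2^{-j\sigma},\qquad\|R_j\|_r\le L2^{-js}\eta_j.\tag{4.3}$$

Let $a$ and $b$ be the smallest nonnegative integers such that $2^{-as}\le t_a$ and $2^{-b\sigma}\le t_b$. Since $0<\sigma\le s$ and $n^{-1/2}\le\lambda<1$, we have $1\le a\le b\le C\ln(n)$ and

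$$t_a\asymp2^{-as}\asymp\lambda^{\frac{2s}{2s+d}},\qquad t_b\asymp2^{-b\sigma}\asymp\lambda^{\frac{2\sigma}{2\sigma+d}}.\tag{4.4}$$

Fix $\mathbf{x}$. Let $J$ be the first level in $\{a,\ldots,b-1\}$ with $R_J(\mathbf{x})\le t_J$, and let $J=b$ if there is none. Since $R_b\le Ct_b$, (4.3) gives $F(\mathbf{x})\le Ct_J$ in either case. If $J>a$, the level $j=J-1$ satisfies $t_j<R_j(\mathbf{x})$, so

$$t_J^p=2^{dp/2}t_j^p\le2^{dp/2}t_j^{p-r}R_j(\mathbf{x})^r.$$

We have proved the key inequality

$$F^p\le Ct_a^p+C\sum_{j=a}^{b-1}t_j^{p-r}R_j^r.\tag{4.5}$$

If $r=\infty$, then $a=b$, the sum is empty, and $S\le Ct_a^p\le C\Theta_n$. If $r<\infty$, we integrate (4.5) and use (4.3):

$$S\le Ct_a^p+C\sum_{j=a}^{b-1}w_j\eta_j^r,\qquad w_j=t_j^{p-r}2^{-jrs}.\tag{4.6}$$

The sequence $(\eta_j)$ is bounded, and $(w_j)$ is geometric with ratio $2^{(d(p-r)-2rs)/2}$. By (4.4) and the identity $\sigma(p-r)+rs=\sigma p+d$,

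$$w_a\asymp t_a^p\asymp(\lambda^2)^{\frac{sp}{2s+d}},\qquad w_b\asymp2^{-b(\sigma p+d)}\asymp(\lambda^2)^{\frac{\sigma p+d}{2\sigma+d}}.$$

These are the first and second rates in the definition of $\Theta_n$.

- If $2rs>d(p-r)$, the ratio is less than one, and the right side of (4.6) is at most $Cw_a$.
- If $2rs<d(p-r)$, the ratio is greater than one, and the right side is at most $Cw_b$.
- If $2rs=d(p-r)$, all the $w_j$ are equal. Moreover $\sum_{j=a}^{b-1}\eta_j^r\le b^{(1-r/q)_+}\|\eta\|_{\ell_q}^r$, by the comparison of the $\ell_r$ and $\ell_q$ norms on at most $b$ coordinates. So the right side is at most $Cw_b(\ln(n))^{(1-r/q)_+}$.

Thus, in all cases,

$$S\le C\Theta_n\qquad\text{and}\qquad\lambda^p\le t_a^p\le C\Theta_n.\tag{4.7}$$

**The random term $T$.** Let $\xi$ be the mean of $n$ *iid* centered variables satisfying (3.2). Lemma A.1, with $\upsilon=nz\lambda/2$ and $B=K/\lambda$, gives

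$$P(|\xi|\ge z\lambda/2)\le2n^{-\theta(z)}\le2\lambda^{2\theta(z)},\qquad z>0.\tag{4.8}$$

Choose $z$ with $\theta(z)=3p/2$. Since $|\xi|\le K/\lambda$, every event $A$ satisfies

$$E(|\xi|^p\mathbf{1}_A)\le(z\lambda/2)^pP(A)+2(K/\lambda)^p\lambda^{3p}\le C\lambda^p\big(P(A)+\lambda^p\big).\tag{4.9}$$

Take $\xi=\xi_I$, of level at most $j_1$, and $A=\{|\xi_I|>\kappa\lambda/2\}$. Then $P(A)\le2\lambda^p$ by (4.8), so the expectation in (4.9) is at most $C\lambda^{2p}$.

The errors $\widehat\rho-\rho$ and $\widehat\alpha_{\mathbf{k}}-\alpha_{\mathbf{k}}$ are means of *iid* centered variables bounded independently of $n$. These variables satisfy (3.2) with another constant in place of $K$. Applying (4.9) to the sure event, we see that the $p$-th moments of these errors are at most $C\lambda^p$.

The Minkowski inequality, (2.1) and $2^{j_1d/2}\le C/\lambda$ now yield, for every $\mathbf{x}$,

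$$\big(E(W(\mathbf{x})^p)\big)^{1/p}\le C\lambda+C\lambda^2\sum_{j=\tau}^{j_1}2^{jd/2}\le C\lambda.$$

Hence $T\le C\lambda^p$. In view of (4.2) and (4.7), the theorem is proved. $\square$

## Appendix

We used the Bernstein inequality in the following form.

**Lemma A.1** (see Petrov (1995)). *If $V_1,\ldots,V_n$ are iid and centered, and $|V_1|\le B$ for some $B>0$, then for all $\upsilon>0$,*

$$P\left(\Big|\sum_{i=1}^nV_i\Big|\ge\upsilon\right)\le2\exp\left(-\frac{\upsilon^2}{2\left(nE(V_1^2)+\upsilon B/3\right)}\right).$$

## References

Chemin, J.-Y. and Xu, C.-J. (1997). Inclusions de Sobolev en calcul de Weyl-Hörmander et champs de vecteurs sous-elliptiques, *Annales Scientifiques de l'École Normale Supérieure*, 30, 719-751.

Chesneau, C., Dewan, I. and Doosti, H. (2014). Nonparametric estimation of a two dimensional continuous-discrete density function by wavelets, *Statistical Methodology*, 18, 64-78.

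Chesneau, C. and Doosti, H. (2016). A note on the adaptive estimation of a conditional continuous-discrete multivariate density by wavelet methods, *Chinese Journal of Mathematics*. (Numbering as in the preprint.)

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, 3, 215-228.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? (with discussion), *Journal of the Royal Statistical Society Series B*, 57, 301-369.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb{R}^d$, *Probability Theory and Related Fields*, 159, 479-543. (Numbering as in arXiv:1210.1715.)

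Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Lecture Notes in Statistics, 129, Springer, New York.

Hedberg, L.I. (1972). On certain convolution inequalities, *Proceedings of the American Mathematical Society*, 36, 505-510.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising, *Probability Theory and Related Fields*, 121, 137-170.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases (with discussion), *Test*, 9, 283-345.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, *Annals of Statistics*, 25, 929-947.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory: Sequences of Independent Random Variables*, Clarendon Press, Oxford.

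Shirazi, E. and Faugeras, O.P. (2023). A new wavelet-based estimation of conditional density via block threshold method, *Communications in Statistics - Theory and Methods*.

Vasiliev, V. (2014). A truncated estimation method with guaranteed accuracy, *Annals of the Institute of Statistical Mathematics*, 66, 141-163.
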